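# AN ELEMENTARY PROOF OF THE EXISTENCE AND REPRESENTATION OF THE LIMIT OCCUPATIONAL MEASURES SET OF A CONTROLLED STOCHASTIC DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Borkar and Gaitsgory on occupational measures of a controlled, possibly degenerate, diffusion with Lipschitz coefficients and a compact control set. Under a uniform moment bound and their weak approximation condition, the sets of expected occupational measures converge, as the horizon grows, to the set of probability measures that have the corresponding moment and annihilate the generator. The sets of random occupational measures converge to the same set in mean. The main step constructs, by a randomized Euler scheme, an ordinary control that nearly preserves a given measure of this set. No existence theorem for stationary relaxed solutions is used.

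**Key words.** controlled stochastic differential equations, occupational measures, limit occupational measures set, infinitesimally invariant measures, Euler scheme

**AMS subject classifications.** 93E20, 60H10, 60J60

## 1. Introduction

In this paper we give an elementary proof of the main result of Borkar and Gaitsgory [4]. It concerns a controlled stochastic differential equation (CSDE) whose solutions satisfy a uniform moment bound, and whose attainable time averages depend little on the initial condition when the horizon is long. The result says that the occupational measures of such a CSDE fill out, in the limit, a convex compact set, the limit occupational measures set (LOMS). It also says that this is the set $D$ of stationary marginal distributions, described by linear equations involving the generator.

The interest of the LOMS is that it serves as the control set of the averaged system in singularly perturbed problems; see [9], [10] for the deterministic theory and [4, section 5] for the stochastic one. We do not revisit this application. A discrete-time analogue with a compact state space was obtained by Gamertsfelder [11].

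The proof in [4] first constructs the limit set without knowing what it is. This takes dynamic programming for support functions, two inductions on Hausdorff distances, the Shapley–Folkman theorem, and a result of [10] for passing from vectors to measures. The limit is then identified by means of Skorohod's representation, the existence theorem for stationary relaxed solutions of Stockbridge [14] and Bhatt and Borkar [2], and a chattering lemma. We know of no later proof for CSDE that dispenses with this machinery.

We use none of it, and compare occupational measures with $D$ from the start. Itô's formula shows that they approach $D$. In the other direction, a single Taylor expansion shows that every $\mu\in D$ is nearly preserved by an explicit piecewise constant control, provided that the initial state is distributed according to $\mu$. The approximation condition removes this proviso, and the theorem for expected measures follows. Orthogonality of martingale differences then gives the theorem for random measures. This last step needs only the weak approximation condition, whereas [4] and [11] impose a strong one. Also, the identification of the limit holds for moments of any positive order.

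Several of the ideas have precedents. The first step is the Krylov–Bogoliubov argument, also used in [4]. Approximation by a chain that preserves the given measure underlies the theorem of Echeverría [6] as proved in [7, section 4.9] and extended in [14]; there the chain comes from a resolvent and an extension of a positive functional. Smoothing a measure and conditioning the coefficients on the smoothed state is the usual device in proofs of the superposition principle [1], [8], [15]. Its dual counterpart is Krylov's shaking of coefficients [13], applied to occupational measures in [5]. Pasting controls over long blocks is done in [4], and our martingale version is in the spirit of Blackwell [3]. What we add is the combination of smoothing with one Euler step. It gives an estimate in total variation that can simply be iterated, and it produces an ordinary control directly.

The paper is organized as follows. Section 2 fixes the setting. Section 3 states two results that need no approximation condition, and section 4 states the main theorem. The proofs are in sections 5 and 6. Section 7 checks that the results do not depend on the choice of the probability space.

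## 2. Preliminaries

Consider the CSDE

$$dy(\tau)=a(u(\tau),y(\tau))\,d\tau+b(y(\tau))\,dW(\tau),\qquad y(0)=y_0, \tag{2.1}$$

where:

- $U$ is a compact metric space;
- $a:U\times R^m\to R^m$ and $b:R^m\to R^{m\times m}$ are continuous and Lipschitz in $y$, uniformly in $u$;
- $W$ is an $m$-dimensional Brownian motion relative to a complete right continuous filtration $\{\mathcal F_\tau\}$, and $y_0$ is $\mathcal F_0$-measurable;
- the control $u(\cdot)$ is $U$-valued and progressively measurable.

We call $(u(\cdot),y(\cdot))$ an *admissible pair*. The probability space may vary with the pair, so that only the law of $y_0$ matters. The same freedom is used in the proofs of Lemmas 6.5 and 7.1 of [4]; section 7 shows that it is harmless.

We write $\mu(g)=\int g\,d\mu$. Let $\bar R^m$ be the one point compactification of $R^m$. Let $f_1,f_2,\dots$ be Lipschitz functions that are dense in the unit ball of $C(U\times\bar R^m)$. The metric

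$$\rho(\mu,\mu')=\sum_{i\ge1}2^{-i}|\mu(f_i)-\mu'(f_i)|\le 2$$

induces weak convergence on the compact space $\mathcal P(U\times\bar R^m)$ of probability measures, which contains $\mathcal P(U\times R^m)$. The Hausdorff distances associated with $\rho$ and with the Euclidean norm are denoted by $\rho_H$ and $d_H$.

The letter $h$ always denotes a function $h=(f_1,\dots,f_j)$ with $j\ge1$, and $c_h=\sup\|h\|$. Clearly,

$$2^{-j}\|\mu(h)-\mu'(h)\|\le\rho(\mu,\mu')\le\|\mu(h)-\mu'(h)\|+2^{1-j}. \tag{2.2}$$

The *occupational measure* $\mu_S$ of an admissible pair is the random measure given by

$$\mu_S(g)=\frac1S\int_0^S g(u(\tau),y(\tau))\,d\tau .$$

Its expectation is defined by $E[\mu_S](g)=E[\mu_S(g)]$. The sets of all $E[\mu_S]$ and of all $E[\mu_S(h)]$ obtainable from $y_0$ are denoted by $E[\mathcal M(S,y_0)]$ and $E[V_h(S,y_0)]$.

Fix $\alpha>0$. We write $y_0\in(C,\alpha)$ if $E\|y_0\|^\alpha\le C$. The following assumption and definitions are those of [4].

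*Assumption* 1. There is a constant $c_1$ such that $E\|y(\tau)\|^\alpha\le c_1(E\|y_0\|^\alpha+1)$ for every admissible pair and every $\tau\ge0$.

**Definition.** *A convex compact set $\mathcal M\subset\mathcal P(U\times R^m)$ is the* LOMS *for the class $(C,\alpha)$ if $\rho_H(E[\mathcal M(S,y_0)],\mathcal M)\to0$ as $S\to\infty$, uniformly in $y_0\in(C,\alpha)$.*

**Definition.** *The* weak $h$-approximation condition (W-$h$-AC) *holds if there is a function $\nu_h(S)$ decreasing to zero with the following property. Given $S>0$, an admissible pair starting from $y_0'$, and another initial condition $y_0''$, there is an admissible pair starting from $y_0''$ such that the two occupational measures satisfy*

$$\|E[\mu_S'(h)]-E[\mu_S''(h)]\|\le\nu_h(S)\,(1+E\|y_0'\|^\alpha+E\|y_0''\|^\alpha).$$

The strong condition of [4] has the expectation outside the norm, and so implies W-$h$-AC.

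Finally, let

$$(Lf)(u,y)=\langle\nabla f(y),a(u,y)\rangle+\tfrac12\operatorname{tr}\big(b(y)b^T(y)\nabla^2f(y)\big),$$

$$D=\{\mu\in\mathcal P(U\times R^m):\ \mu(\|y\|^\alpha)<\infty,\ \ \mu(Lf)=0\ \ \forall f\in C_c^\infty(R^m)\},$$

$$\mathcal P_R=\{\mu\in\mathcal P(U\times R^m):\mu(\|y\|^\alpha)\le R\},\qquad D_R=D\cap\mathcal P_R .$$

The function $\|y\|^\alpha$, taken to be $+\infty$ at infinity, is lower semicontinuous on $U\times\bar R^m$. For $f\in C_c^\infty$, the function $Lf$ is continuous and has compact support. Hence $\mathcal P_R$ and $D_R$ are convex and compact.

*Remark* 1. In [4] the set of stationary marginals, which we denote by $D^\sharp$, is defined by the equations $\mu(Lf)=0$ for $f$ in a countable dense subset of $C_0^2(R^m)$. It is used there only when $\alpha\ge2$.

In that case $f\mapsto\mu(Lf)$ is continuous on $C_0^2$ whenever $\mu(\|y\|^\alpha)<\infty$, because $|Lf|\le \mathrm{const}\,\|f\|_{C^2}(1+\|y\|^2)$. Since $C_c^\infty$ is also dense in $C_0^2$, the set $D$ consists exactly of the elements of $D^\sharp$ with a finite moment of order $\alpha$. Assumption 2 of [4] requires these moments to be bounded on $D^\sharp$ by a constant $c_2$. Under that assumption, therefore, $D^\sharp=D=D_{c_2}$.

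## 3. Occupational measures and the set $D$

The first result says that long trajectories can generate only elements of $D$.

**Theorem 3.1.** *Let Assumption 1 hold and let $C\ge0$. Then $D_{c_1(C+1)}$ is nonempty and, as $S\to\infty$,*

$$\rho\big(E[\mu_S],D_{c_1(C+1)}\big)\to0, \tag{3.1}$$

$$E[\rho(\mu_S,D)]\to0, \tag{3.2}$$

*uniformly over all admissible pairs with $y_0\in(C,\alpha)$.*

The second says that every element of $D$ can be generated approximately, on any horizon, from a suitable initial distribution.

**Theorem 3.2.** *Let $\mu\in D$, $S>0$, $\eta>0$, and $h$ be given. There is an admissible pair such that the law of $y_0$ is the $y$-marginal of $\mu$ and*

$$\|E[\mu_S(h)]-\mu(h)\|\le\eta .$$

Both theorems are proved in section 5.

**Corollary 3.3.** *If Assumption 1 holds, $D=D_{c_2}$, and $C\ge c_2$, then*

$$\lim_{S\to\infty}\rho_H\Big(\bigcup_{y_0\in(C,\alpha)}E[\mathcal M(S,y_0)],\ D\Big)=0 .$$

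*Proof.* By Theorem 3.2 and (2.2), the closure of the union contains $D$ for every $S$. The opposite estimate is (3.1). □

## 4. Existence and representation of the limit occupational measures set

We begin with a single function $h$. Put $V_h=\{\mu(h):\mu\in D\}$.

**Theorem 4.1.** *Let Assumption 1 hold, and let W-$h$-AC hold for a given $h$. Then $V_h=\{\mu(h):\mu\in D_{c_1}\}$, so that $V_h$ is convex and compact. For every $C\ge 0$, as $S\to\infty$ and uniformly in $y_0\in(C,\alpha)$,*

$$d_H(E[V_h(S,y_0)],V_h)\to0, \tag{4.1}$$

$$\sup_{v\in V_h}\ \inf_{u(\cdot)}E\|\mu_S(h)-v\|\to0. \tag{4.2}$$

The main theorem is the following.

**Theorem 4.2.** *Let Assumption 1 hold with some $\alpha>0$, and let W-$h$-AC hold for every $h$. Then*

$$D=D_{c_1}=\{\mu\in\mathcal P(U\times R^m):\mu(h)\in V_h\ \ \forall h\}. \tag{4.3}$$

*For every $C\ge0$, the LOMS for the class $(C,\alpha)$ exists and equals $D$, and the random occupational measures converge to $D$ in mean. That is, as $S\to\infty$ and uniformly in $y_0\in(C,\alpha)$,*

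$$\rho_H(E[\mathcal M(S,y_0)],D)\to0, \tag{4.4}$$

$$\sup_{u(\cdot)}E[\rho(\mu_S,D)]\to0,\qquad \sup_{\mu\in D}\ \inf_{u(\cdot)}E[\rho(\mu_S,\mu)]\to0. \tag{4.5}$$

Theorems 4.1 and 4.2 are proved in section 6. The converse statements are immediate.

**Proposition 4.3.** (i) *If (4.1) holds uniformly in $y_0\in(C,\alpha)$ with some compact set in place of $V_h$, then W-$h$-AC holds for initial conditions in this class.*

(ii) *If a LOMS $\mathcal M$ exists for the class $(C,\alpha)$, then the hypothesis of* (i) *holds for every $h$, with the set $\{\mu(h):\mu\in\mathcal M\}$.*

*Proof.* Let $\nu(S)$ be a majorant, decreasing to zero, of the distances in (4.1). By the triangle inequality, one can take $\nu_h(S)=2\nu(S)+(1+S)^{-1}$. Part (ii) follows from the left inequality in (2.2). □

*Remark* 2. In view of Remark 1, these statements contain Theorems 3.2, 3.3, 3.4, 4.1, and 4.2 and Corollary 4.3 of [4]. Corollary 3.3 above is Theorem 4.1(i) of [4], where the necessary proviso $C\ge c_2$ appears in the proof of Lemma 7.1.

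## 5. Proofs for section 3

*Proof of Theorem* 3.1. Fix $R,\eta>0$, and agree that $\rho(\mu,\emptyset)=\infty$. The set $\{\mu\in\mathcal P_R:\rho(\mu,D_R)\ge\eta\}$ is compact and disjoint from $D$. It is therefore covered by the open sets $\{\mu:|\mu(Lg)|>1\}$, $g\in C_c^\infty$, and hence by finitely many of them. Thus there are $g_1,\dots,g_l\in C_c^\infty$ such that

$$\mu\in\mathcal P_R,\quad \max_i|\mu(Lg_i)|\le1\qquad\Rightarrow\qquad\rho(\mu,D_R)<\eta. \tag{5.1}$$

For any admissible pair and any $g\in C_c^\infty$, Itô's formula and the Itô isometry give

$$E|\mu_S(Lg)|\le 2\|g\|_\infty S^{-1}+\|b^T\nabla g\|_\infty S^{-1/2}. \tag{5.2}$$

Take $R=c_1(C+1)$. Then $E[\mu_S]\in\mathcal P_R$ by Assumption 1. By (5.2), the implication (5.1) applies to $E[\mu_S]$ for all $S$ beyond a threshold that does not depend on the pair. This proves (3.1) and shows that $D_R\ne\emptyset$.

For arbitrary $R$, (5.1) and Markov's inequality give

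$$P\{\rho(\mu_S,D)\ge\eta\}\le\frac{c_1(C+1)}R+\sum_{i=1}^lE|\mu_S(Lg_i)| .$$

Let $S\to\infty$ and then $R\to\infty$. Since $\rho\le2$ and $\eta$ is arbitrary, (3.2) follows. □

*Proof of Theorem* 3.2. The proof has three parts.

*Part* I: *Construction of the control.* Fix $\epsilon\in(0,1]$ and a smooth probability density $\varphi$ supported in $\{\|z\|\le\epsilon\}$. Take independent $(u_0,X_0)$, $Z$, and $W$, where $(u_0,X_0)$ has law $\mu$, $Z$ has density $\varphi$, and $W$ is a Brownian motion.

Put $Y_0=X_0+Z$. Let $\pi$ be the law of $Y_0$, and let $q_y(du,dx)$ be the conditional law of $(u_0,X_0)$ given $Y_0=y$. Then $\int q_y\,\pi(dy)=\mu$. After a change on a $\pi$-null set, $q_y$ is concentrated on $\{\|x-y\|\le\epsilon\}$ for every $y$.

Let $n\ge1$ and $\delta=S/n$. For $k=0,1,\dots$, set

$$Y_{k+1}=Y_k+a(u_k,X_k)\,\delta+b(X_k)\big(W((k+1)\delta)-W(k\delta)\big),$$

and draw $(u_{k+1},X_{k+1})$ from $q_{Y_{k+1}}$, using fresh independent randomness. Then $(Y_k)$ is a homogeneous Markov chain, $\|X_k-Y_k\|\le\epsilon$, and

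$$E[h(u_k,X_k)]=E[q_{Y_k}(h)]. \tag{5.3}$$

Put $(u(\tau),X(\tau))=(u_k,X_k)$ on $[k\delta,(k+1)\delta)$. The control $u(\cdot)$ is admissible. Let $y(\cdot)$ be the corresponding solution of (2.1) with $y_0=X_0$.

*Part* II: *The solution stays close to the chain.* This is the usual estimate for an Euler scheme. Write $E_0=E[\,\cdot\mid X_0]$, and let $K$ denote constants that depend only on $a$, $b$, and $S$. The process

$$Y(\tau)=Y_0+\int_0^\tau a(u(s),X(s))\,ds+\int_0^\tau b(X(s))\,dW(s)$$

satisfies $Y(k\delta)=Y_k$. The coefficients grow at most linearly and $\|X_k\|\le\|Y_k\|+1$. Hence the Doob and Gronwall inequalities give

$$E_0\Big[\sup_{\tau\le S}\|Y(\tau)\|^2\Big]\le K(1+\|X_0\|^2). \tag{5.4}$$

For $\tau\le S$, the bound (5.4) and the Lipschitz conditions yield, respectively,

$$E_0\|X(\tau)-Y(\tau)\|^2\le2\epsilon^2+K\delta(1+\|X_0\|^2),$$

$$E_0\|Y(\tau)-y(\tau)\|^2\le3\epsilon^2+K\int_0^\tau E_0\|X(s)-y(s)\|^2\,ds .$$

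By Gronwall's inequality, $E_0\|X(\tau)-y(\tau)\|^2\le K\epsilon^2+K\delta(1+\|X_0\|^2)$. The function $h$ is bounded and Lipschitz in $y$, say with constant $l_h$. Dominated convergence therefore gives

$$\limsup_{n\to\infty}\Big\|E[\mu_S(h)]-\frac1n\sum_{k=0}^{n-1}E[h(u_k,X_k)]\Big\|\le Kl_h\epsilon. \tag{5.5}$$

*Part* III: *The chain nearly preserves $\pi$.* Fix $r>0$. Let $B=\{\|y\|\le r\}$, and let $A$ be the event $\{\|X_0\|\le r+1\}$, which contains $\{Y_0\in B\}$. Let $\Phi$ be the class of Borel functions $f:R^m\to[0,1]$ that vanish outside $B$. The operator

$$(Qf)(y)=1_B(y)\,E[f(Y_1)\mid Y_0=y]$$

maps $\Phi$ into itself.

For $f\in\Phi$, put $F(x)=E[f(x+Z)]=\int f(y)\varphi(y-x)\,dy$. This function is smooth and vanishes for $\|x\|>r+1$. Its derivatives of orders up to three are bounded by a constant depending only on $\varphi$. The increment $\Delta=Y_1-Y_0=a(u_0,X_0)\delta+b(X_0)W(\delta)$ is such that $Z$ is independent of $(X_0,\Delta)$. Therefore

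$$\begin{aligned}
\pi(Qf)=E[f(Y_1);\,Y_0\in B]&\le E[f(X_0+\Delta+Z);A]=E[F(X_0+\Delta);A]\\
&\le E[F(X_0)+\delta\,(LF)(u_0,X_0);A]+K'\delta^{3/2}\\
&=\pi(f)+K'\delta^{3/2}.
\end{aligned}\tag{5.6}$$

The second line is Taylor's formula. Since the coefficients are bounded on $A$, the constant $K'$ depends on $a,b,S,r,\varphi$, but not on $f$ or $n$. The last line holds because $F$ and $LF$ vanish off $A$, $E[F(X_0)]=\pi(f)$, and $\mu(LF)=0$.

Let $g:R^m\to[0,1]$ be Borel and let $k\le n$. By the Markov property and $k$ applications of (5.6),

$$E[g(Y_k);\,Y_0,\dots,Y_k\in B]=\pi\big(Q^k(1_Bg)\big)\le\pi(g)+K'S\delta^{1/2}.$$

By (5.4), the probability that one of $Y_0,\dots,Y_n$ lies outside $B$ is at most

$$\gamma(r)=E\big[\min\{1,\,K(1+\|X_0\|^2)r^{-2}\}\big].$$

This bound does not depend on $n$ and tends to zero as $r\to\infty$. Applying the last two estimates to $g$ and to $1-g$, we obtain

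$$\max_{k\le n}|E[g(Y_k)]-\pi(g)|\le K'S\delta^{1/2}+\gamma(r).$$

Let $n\to\infty$ and then $r\to\infty$. The left-hand side tends to zero, and by linearity it does so for every bounded Borel $g$.

Take for $g$ the components of $y\mapsto q_y(h)$. By (5.3), $E[h(u_k,X_k)]\to\mu(h)$ uniformly in $k\le n$. Together with (5.5), this gives

$$\limsup_{n\to\infty}\|E[\mu_S(h)]-\mu(h)\|\le Kl_h\epsilon .$$

It remains to choose $\epsilon$ small and then $n$ large. □

## 6. Proofs for section 4

*Proof of Theorem* 4.1. Let $\mu\in D$. Apply W-$h$-AC to the pair supplied by Theorem 3.2, and let $\eta\to0$. For every $y_0$ and $S$, we get

$$\inf_{u(\cdot)}\|E[\mu_S(h)]-\mu(h)\|\le\nu_h(S)\big(1+\mu(\|y\|^\alpha)+E\|y_0\|^\alpha\big). \tag{6.1}$$

Take $y_0=0$ and let $S\to\infty$. By (3.1) with $C=0$ and (2.2), the point $\mu(h)$ belongs to the convex compact set $\{\mu'(h):\mu'\in D_{c_1}\}$. So this set is $V_h$, and (6.1) implies

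$$\sup_{v\in V_h}\ \inf_{u(\cdot)}\|E[\mu_S(h)]-v\|\le\nu_h(S)\big(1+c_1+E\|y_0\|^\alpha\big). \tag{6.2}$$

This is one half of (4.1). The other half follows from (3.1) and (2.2).

To prove (4.2), fix $\eta>0$. Choose $N$, and then $T$, so that

$$2c_hc_1(C+1)N^{-\alpha}\le\eta,\qquad \nu_h(T)(1+c_1+N^\alpha)<\eta .$$

Let $v\in V_h$. For a fixed control, $E[\mu_T(h)]$ is a Lipschitz function of the nonrandom starting point. By Gronwall's inequality, the Lipschitz constant does not depend on the control. Partition the ball $\{\|y\|\le N\}$ into Borel sets $A_1,\dots,A_l$ of sufficiently small diameter, and apply (6.2) at one point of each. This gives controls $u^i$, with their Brownian motions $W^i$, such that

$$\|E[\mu_T(h)]-v\|\le2\eta\quad\text{whenever $u^i$ is used from a point of $A_i$}. \tag{6.3}$$

Let $A_0$ be the complement of the ball, and let $(u^0,W^0)$ consist of a constant control and a Brownian motion.

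For each $k\ge0$ take a copy of the family $(u^i,W^i)_{0\le i\le l}$, all copies being independent of one another and of $y_0$. On $[kT,(k+1)T)$, use the control and the Brownian increments that have index $i$ in the $k$th copy, where $i$ is determined by $y(kT)\in A_i$. The index depends only on the past, and the $k$th copy is independent of the past. The pasted noise is therefore a Brownian motion, and the resulting pair is admissible.

Let $\mathcal G_k$ be the $\sigma$-field generated by $y_0$ and the copies $0,\dots,k-1$. Put

$$H_k=\frac1T\int_{kT}^{(k+1)T}h(u(\tau),y(\tau))\,d\tau,\qquad \bar H_k=E[H_k\mid\mathcal G_k].$$

By (6.3), Assumption 1, and Markov's inequality,

$$E\|\bar H_k-v\|\le2\eta+2c_hP\{\|y(kT)\|>N\}\le3\eta .$$

Since $H_k$ is $\mathcal G_{k+1}$-measurable, the differences $H_k-\bar H_k$ are orthogonal. Their second moments are at most $c_h^2$. For $n=\lfloor S/T\rfloor\ge1$, the vector $\mu_S(h)$ differs from $n^{-1}\sum_{k<n}H_k$ by at most $2c_h/n$. Hence

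$$E\|\mu_S(h)-v\|\le3\eta+c_hn^{-1/2}+2c_hn^{-1}.$$

As $T$ depends neither on $v$ nor on $y_0\in(C,\alpha)$, this proves (4.2). □

*Proof of Theorem* 4.2. Suppose that $\mu(h)\in V_h$ for every $h$. By Theorem 4.1 and (2.2), $\rho(\mu,D_{c_1})\le2^{1-j}$ for every $j$, so $\mu\in D_{c_1}$. This proves (4.3); in particular, $D$ is convex and compact.

By (2.2), for every $j$,

$$\sup_{\mu\in D}\ \inf_{u(\cdot)}E[\rho(\mu_S,\mu)]\le2^{1-j}+\sup_{v\in V_h}\ \inf_{u(\cdot)}E\|\mu_S(h)-v\| .$$

Letting $S\to\infty$ and then $j\to\infty$, we obtain the second relation in (4.5) from (4.2). The first is (3.2). Finally, (4.4) follows from (3.1), the second relation in (4.5), and the inequality $\rho(E[\mu_S],\mu)\le E[\rho(\mu_S,\mu)]$. □

## 7. Controls on a prescribed probability space

The proof is now complete in the setting of section 2. The following routine lemma covers the case in which the probability space and $W$ are fixed in advance.

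**Lemma 7.1.** *Let $(u',y')$ be an admissible pair and let $S>0$. On any probability space, let $W$ be a Brownian motion and let $y_0$ be independent of $W$ and distributed as $y'(0)$. Then the law of $(\mu'_S,y'(S))$ is a weak limit of laws of $(\mu_S,y(S))$ generated from $y_0$ by controls adapted to $y_0$ and $W$.*

*Proof.* On $[0,S]$, every admissible control is a limit in $d\tau\times dP$-measure of admissible controls that are constant between the points of finite nonrandom partitions. The corresponding solutions converge uniformly in probability (see [12, section 3.2]). We may thus assume that $u'$ is such a step control.

Let $\theta>0$. From $W(\theta)$ one can extract a sequence of independent uniform variables, which is independent of $y_0$ and of $W^\theta=W(\theta+\cdot)-W(\theta)$. Use these variables to draw the successive values of a control $\tilde u$ driven by $W^\theta$. Each value is drawn from the conditional law that the corresponding value of $u'$ has, given the initial state, the earlier values, and the past of the noise. Future increments of the noise are independent of all these variables in both models. By induction, $\tilde u$ and the solution $\tilde y$ that starts from $y_0$ and is driven by $W^\theta$ have the joint law of $(u',y')$.

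Now let $u$ be a fixed constant on $[0,\theta)$ and put $u(\tau)=\tilde u(\tau-\theta)$ afterwards. This control is adapted to $y_0$ and $W$. As $\theta\to0$, we have $y(\theta)\to y_0$ almost surely. By Gronwall's inequality, applied conditionally on the past at time $\theta$, the difference $y(\theta+\cdot)-\tilde y(\cdot)$ tends to zero uniformly on $[0,S]$ in probability. The time shift changes the averages of $f_i$ by at most $2\theta/S$, and $y'$ is continuous. The claim follows. □

Suppose that Assumption 1 and W-$h$-AC are given on a fixed space that carries initial conditions of every law. By Lemma 7.1 they hold in the setting of section 2: the former by Fatou's lemma, and the latter with $\nu_h(S)+(1+S)^{-1}$ in place of $\nu_h(S)$. The conclusions in sections 3 and 4 involve the controls only through expectations of bounded continuous functions of $\mu_S$. By the same lemma, they hold on the fixed space.

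## REFERENCES

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

[2] A. G. Bhatt and V. S. Borkar, *Occupation measures for controlled Markov processes: Characterization and optimality*, Ann. Probab., 24 (1996), pp. 1531–1562.

[3] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

[4] V. Borkar and V. Gaitsgory, *On existence of limit occupational measures set of a controlled stochastic differential equation*, SIAM J. Control Optim., 44 (2005), pp. 1436–1473.

[5] R. Buckdahn, D. Goreac, and M. Quincampoix, *Stochastic optimal control and linear programming approach*, Appl. Math. Optim., 63 (2011), pp. 257–276.

[6] P. Echeverría, *A criterion for invariant measures of Markov processes*, Z. Wahrsch. Verw. Gebiete, 61 (1982), pp. 1–16.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, John Wiley, New York, 1986.

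[8] A. Figalli, *Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients*, J. Funct. Anal., 254 (2008), pp. 109–153.

[9] V. Gaitsgory, *On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems*, SIAM J. Control Optim., 43 (2004), pp. 325–340.

[10] V. Gaitsgory and M. T. Nguyen, *Multiscale singularly perturbed control systems: Limit occupational measures sets and averaging*, SIAM J. Control Optim., 41 (2002), pp. 954–974.

[11] L. Gamertsfelder, *On convergence of occupational measures sets of a discrete-time stochastic control system, with applications to averaging of hybrid systems*, arXiv:2201.06217, 2022.

[12] N. V. Krylov, *Controlled Diffusion Processes*, Springer-Verlag, New York, 1980.

[13] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields, 117 (2000), pp. 1–16.

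[14] R. H. Stockbridge, *Time-average control of martingale problems: Existence of a stationary solution*, Ann. Probab., 18 (1990), pp. 190–205.

[15] D. Trevisan, *Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients*, Electron. J. Probab., 21 (2016), paper 22.
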